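# A Single Recurrence for the Design of Flexible Minimum Disagreement Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Darnstädt, Ries and Simon showed that a flexible Minimum Disagreement algorithm can be lifted by one dimension at a logarithmic cost in time and in the size of the hypothesis. We give a short proof of this theorem, with the same hypothesis class and the same time bounds. The proof uses one recurrence, whose output is compared directly with an arbitrary concept. It needs no covering lemma and no case analysis by interval types. The same recurrence proves their second transformation theorem, for concepts with $k$ pieces, and removes a factor $\log^2 n$ from its overhead.

## 1. Introduction

Let $S=[(x_1,w_1),\ldots,(x_n,w_n)]$ be a sequence of points from a ground set $\mathcal X$ with real weights. The *weight* and the *empirical error* of a set $H\subseteq\mathcal X$ are

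$$W_S(H)=\sum_{i:x_i\in H}w_i\qquad\text{and}\qquad E_S(H)=P_S-W_S(H),\tag{1}$$

where $P_S$ is the sum of the positive weights. Given two classes $\mathcal C,\mathcal H$ of subsets of $\mathcal X$, the Minimum Disagreement problem $\mathrm{MinDis}(\mathcal C,\mathcal H)$ asks for a hypothesis in $\mathcal H$ that is at least as heavy as every concept in $\mathcal C$.

For intervals, this is the maximum segment sum problem [2]. Maass [3], Dobkin, Gunopulos and Maass [4], and Cortés et al. [5] maintain its solution in a balanced tree while the weights change. Darnstädt, Ries and Simon [1] call algorithms with this ability *flexible*. Their main theorem [1, Theorem 11] turns any flexible algorithm over $\mathcal X$ into one over $\mathbb R\times\mathcal X$. Two applications of it give a hypothesis that competes with all axis-parallel rectangles and is found in time $O(n\log n)$.

The proof in [1] first bounds the size of the antichain that represents an interval in a tree. It then optimizes over these antichains, with a separate recurrence for each of three interval types. Finally, it recovers the best antichain from stored endpoints and extends it from the sample to the real line. The theorem for $k$ pieces [1, Theorem 14] requires a second covering bound, proved by an induction with four cases, and a second dynamic program. We know of no other proofs of these theorems. Our approach is as follows.

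- A concept, read from left to right, passes through *phases*. For a product $I\times C$ these are "before $I$", "inside $I$" and "after $I$". We index a table by the first and the last phase. One rule fills the table, and one short induction shows that the result competes with every concept.
- The number of pieces in the hypothesis is never stored or constrained. It is small automatically, because a node is split only where the phase changes.
- Both theorems are instances of this construction. In the second one, the table has $k$ entries per node instead of about $k\log n$, which gives the better time bounds.

Several ingredients come from earlier work. The tree with a copy of the given algorithm at each node, and the accounting for these copies, are from [1]. For three phases, our off-diagonal entries play the role of the best prefix, suffix and segment in [1–5]. Writing a dynamic program as a max-plus product of tables is folklore (see, e.g., [6]), and counting nodes level by level is the usual argument for segment trees [7]. Optimization over dyadic partitions is also well known in statistics [8]. Our contribution is the observation that the given algorithm can supply the diagonal of the table, after which one short lemma proves both theorems.

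Section 2 fixes the notation. Section 3 contains the recurrence and the lemma, and Section 4 derives the theorems. Section 5, on which the proofs do not depend, justifies a correction to the wording of one definition in [1].

## 2. Definitions and Notations

We write $\log n$ for $\max\{1,\log_2 n\}$. Arithmetic on reals has unit cost.

### 2.1. Extensions of a Class

For a class $\mathcal C$ over $\mathcal X$, the class $\mathcal C[k]$ over $\mathbb R\times\mathcal X$ consists of $\emptyset$ and all sets

$$(I_1\times C_1)\cup\dots\cup(I_t\times C_t),\qquad t\le k,\quad C_1,\ldots,C_t\in\mathcal C,$$

where $I_1,\ldots,I_t$ are non-empty intervals that partition $\mathbb R$ from left to right. The class $\mathcal C'[k]$ is defined in the same way, except that the intervals partition some bounded interval.

### 2.2. Flexible Algorithms

The set $\mathcal X$ is linearly ordered, and $\mathbb R\times\mathcal X$ is ordered lexicographically. Following [1], an algorithm for $\mathrm{MinDis}(\mathcal C,\mathcal H)$ is *flexible with time bounds* $T_1,T_2,T_3$ if it represents its solution $H(S)$ by a data structure $\mathrm{DS}(S)$ with the following properties, for every sorted sample $S$ of size at most $n$:

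1. $\mathrm{DS}(S)$ is built in time $T_1(n)$.
2. A change to the weight of one item is processed in time $T_2(n)$.
3. Membership of a point in $H(S)$ is decided in time $T_3(n)$.
4. $E_S(H(S))$ is available in constant time.

As in [1], the ratio $T_1(n)/n$ is assumed to be non-decreasing and at least $1$. Hence the data structures for several samples of total size at most $n$ are built in total time $T_1(n)$.

The data structure *can be merged efficiently* if the structures for two samples yield a structure for their union in constant time. This is the property used in the proofs of [1]. The definition printed there restricts it to samples of which the first precedes the second in $\mathcal X$, although the samples merged in those proofs may interleave. The two versions agree on a one-point ground set, which is where [1] applies them. Section 5 shows that the restricted version is too weak in general.

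## 3. From Blocks to Hypotheses

Fix a sample $S$ of size $n$ over $\mathbb R\times\mathcal X$ and write $W=W_S$. Let $z_1<\dots<z_m$ be its distinct first coordinates, and put $z_{m+1}=z_m+1$. Take a binary tree of height at most $h=\lceil\log n\rceil$ with root $\rho$ and $m$ leaves, in which each inner node $u$ has a left child $u_0$ and a right child $u_1$. The $i$-th leaf gets the interval $[z_i,z_{i+1})$, and an inner node gets $I_u=I_{u_0}\cup I_{u_1}$.

Let $\mathcal C_1,\ldots,\mathcal C_k$ be classes over $\mathcal X$. We call their indices *phases*. Suppose that, for every node $u$ and phase $p$, we have a *block* $I_u\times H_u^p$ such that

$$W(I_u\times H_u^p)\ \ge\ W(I_u\times C)\qquad\text{for all }C\in\mathcal C_p.\tag{2}$$

For $p\le q$, define sets $F_u(p,q)\subseteq I_u\times\mathcal X$ from the leaves upwards:

$$F_u(p,q)=\begin{cases}I_u\times H_u^p&\text{if }p=q,\\[2pt] \text{a heaviest union }F_{u_0}(p,r)\cup F_{u_1}(s,q)\text{ with }p\le r\le s\le q&\text{if }p<q.\end{cases}\tag{3}$$

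An entry with $p<q$ is left undefined if no such union is available, as happens at a leaf. The two parts of a union are disjoint, so their weights add.

**Lemma 1.**

1. *Let $\varphi:\mathbb R\to\{1,\ldots,k\}$ be non-decreasing, and let $C_p\in\mathcal C_p$ for each $p$. Then some entry $F_\rho(p,q)$ is at least as heavy as $D=\{(z,x):x\in C_{\varphi(z)}\}$.*
2. *Every defined entry $F_\rho(p,q)$ is a union of blocks whose intervals partition $I_\rho$. From left to right, their phases are non-decreasing, start with $p$ and end with $q$. There is one block if $p=q$, and there are at most $2+(q-p)(h-1)$ otherwise.*

*Proof.* 1. Let $p_u$ and $q_u$ be the values of $\varphi$ at the first and the last $z_i$ in $I_u$. We show by induction that $F_u(p_u,q_u)$ is defined and at least as heavy as $D\cap(I_u\times\mathcal X)$. If $p_u=q_u$, the latter set contains the same sample points as $I_u\times C_{p_u}$, so the claim is (2). Otherwise $u$ is an inner node, and $F_{u_0}(p_{u_0},q_{u_0})\cup F_{u_1}(p_{u_1},q_{u_1})$ is one of the unions in (3). Adding the inequalities for the two children gives the claim.

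2. Expand $F_\rho(p,q)$ by (3) until only blocks remain. Each expansion splits an interval in two, keeps the phases in order, and preserves the first and the last phase. Call $q-p$ the *span* of an entry. An expansion replaces an entry of span $c\ge1$ by two entries whose spans sum to at most $c$. The spans on any level therefore sum to at most $q-p$. So, for $p<q$, there is one expansion at the root, and there are at most $q-p$ on each of the levels $1,\ldots,h-1$. The number of blocks is one more than the number of expansions. $\square$

## 4. From One Recurrence to Two Transformations

We begin with the main theorem.

**Theorem 2** ([1, Theorem 11]). *Let $A$ be a flexible algorithm for $\mathrm{MinDis}(\mathcal C,\mathcal H)$ with time bounds $T_1,T_2,T_3$. Then $A$ can be turned into a flexible algorithm for $\mathrm{MinDis}(\mathcal C'[1],\mathcal H'[2\lfloor\log n\rfloor])$ with time bounds*

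$$T_1'(n)=O(T_1(n)\log n),\qquad T_2'(n)=O(T_2(n)\log n),\qquad T_3'(n)=O(T_3(n)+\log n).$$

*If the data structure of $A$ can be merged efficiently, then $T_1'(n)=O(T_1(n))$ and $T_2'(n)=O(T_2(n)+\log n)$.*

*Proof.* Let $S_u$ consist of the items of $S$ in $I_u\times\mathcal X$, with their first coordinates removed. Let $H(S_u)$ be the hypothesis of $A$ for $S_u$. Use three phases:

$$(\mathcal C_1,\mathcal C_2,\mathcal C_3)=(\{\emptyset\},\mathcal C,\{\emptyset\}),\qquad (H_u^1,H_u^2,H_u^3)=(\emptyset,H(S_u),\emptyset).$$

Then (2) holds by the guarantee of $A$. Our hypothesis is a heaviest root entry $F=F_\rho(p,q)$.

*Weight.* Given a concept $I\times C$, let $\varphi$ be $1$ to the left of $I$, $2$ on $I$, and $3$ to the right of $I$. Lemma 1 gives $W(F)\ge W(I\times C)$. The empty concept is itself the entry $F_\rho(1,1)$.

*Size.* By Lemma 1, the blocks of phase $2$ are consecutive, and all other blocks are empty. If $q-p=2$, both outer blocks have a phase other than $2$, which leaves at most $2(h-1)$ blocks. If $q-p=1$, one outer block does, which leaves at most $h$. If $p=q$, there is only one block. Since $h\le\lfloor\log n\rfloor+1$, we get $F\in\mathcal H'[2\lfloor\log n\rfloor]$.

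*Time.* Node $u$ stores $I_u$, $\mathrm{DS}(S_u)$ and a table. The table holds $P_{S_u}$, the weights of the at most six entries, and the maximizing pairs $(r,s)$. By (1) and (3), it is computed in constant time from $\mathrm{DS}(S_u)$ and the children's tables. (At a leaf, $P_{S_u}$ is kept as a running sum.) The root table gives $E_S(F)$ in constant time.

- To build the structure, note that the samples at the leaves are already sorted. Obtain the other sorted samples as in Mergesort, linking each item to its copy in the parent, and run $A$ at every node. Each level costs $O(T_1(n))$.
- To change a weight, update the data structures and tables on the path from the item's leaf to the root. Each of these $O(\log n)$ nodes costs $O(T_2(n))$.
- To evaluate $F$ at $(z,x)$, reject if $z\notin I_\rho$. Otherwise follow the stored pairs $(r,s)$ down to the block whose interval $I_u$ contains $z$. Accept if its phase is $2$ and $x\in H(S_u)$. This costs $O(\log n+T_3(n))$.

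With efficient merging, $A$ builds and updates only the structures at the leaves, and the structure at an inner node is obtained by one merge. Building then costs $O(T_1(n)+n)=O(T_1(n))$, and an update costs $O(T_2(n)+\log n)$. $\square$

**Example 3** ([1, Theorems 12 and 13]). Let $\mathcal X$ be a single point and $\mathcal C=\mathcal H=\{\mathcal X\}$. The sum of the negative weights is a data structure that can be merged efficiently. Theorem 2 turns it into a flexible algorithm for $\mathrm{MinDis}(\mathcal I,\mathcal I)$, where $\mathcal I$ is the class of bounded intervals, with time bounds $O(n)$, $O(\log n)$, $O(\log n)$. A second application competes with all axis-parallel rectangles. It uses hypotheses from $\mathcal I'[2\lfloor\log n\rfloor]$ and has time bounds $O(n\log n)$, $O(\log^2n)$, $O(\log n)$.

For the second transformation, put $\ell_1(n)=1$, $\ell_2(n)=\lceil\log n\rceil+1$, and $\ell_k(n)=(k-1)\lceil\log n\rceil$ for $k\ge3$. These are the bounds of [1], where the last one is derived for powers of two and the rounding is left implicit.

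**Theorem 4.** *Let $A$ be as in Theorem 2. Then $\mathrm{MinDis}(\mathcal C[k],\mathcal H[\ell_k(n)])$ has a flexible algorithm with time bounds*

$$T_1'(n)=O(T_1(n)\log n+k^2n),\qquad T_2'(n)=O((T_2(n)+k^2)\log n),\qquad T_3'(n)=O(T_3(n)+\log n).$$

*With efficient merging, $T_1'(n)=O(T_1(n)+k^2n)$ and $T_2'(n)=O(T_2(n)+k^2\log n)$.*

In [1, Theorem 14], the terms $k^2n$ and $k^2\log n$ are $k^2n\log^2n$ and $k^2\log^3n$.

*Proof.* Use $k$ phases, all with $\mathcal C_p=\mathcal C$ and $H_u^p=H(S_u)$. Return the heaviest set among $\emptyset$ and the root entries. In the latter case, stretch the two outer intervals to $-\infty$ and $+\infty$, which changes no weight. Every non-empty concept in $\mathcal C[k]$ has the form $D$ of Lemma 1, so the hypothesis is heavy enough. It has at most one block if $k=1$, and at most $2+(k-1)(h-1)\le\ell_k(n)$ blocks if $k\ge2$.

Since all phases are alike, an entry can be chosen to depend only on its span $c$. Write it as $F_u(c)$. For $c\ge1$, rule (3) selects a heaviest union $F_{u_0}(a)\cup F_{u_1}(b)$ with $a+b\le c$. One pass over the pairs $(a,b)$ in order of increasing sum, keeping a running maximum, fills the table in time $O(k^2)$. The time analysis of Theorem 2 applies with this cost per table. Evaluation now omits the test $z\in I_\rho$. $\square$

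## 5. The Need for Unrestricted Merging

Call a merge *ordered* if no point of the first sample exceeds a point of the second. Theorem 2 assumes nothing about $\mathcal X$ except a linear order. In this generality, its last assertion would be false if only ordered merges were available.

**Proposition 5.** *Let $\mathcal X=\mathbb Q$, with points accessed only by comparisons, and let $\mathcal C$ consist of $\emptyset$ and the singletons.*

1. *$\mathrm{MinDis}(\mathcal C,\mathcal C)$ has a flexible algorithm with time bounds $O(n)$, $O(\log n)$, $O(1)$ and with ordered merges in constant time.*
2. *Every deterministic flexible algorithm for $\mathrm{MinDis}(\mathcal C'[1],\mathcal C'[2\lfloor\log n\rfloor])$ has building time $\Omega(n\log n)$.*

*Proof.* 1. Group the items with equal points. Store each group as a union-by-size tree with its total weight at the root. Keep all groups except the first and the last in a priority queue of Brodal [9]. This queue supports insertion, melding and finding the maximum in worst-case time $O(1)$, and deletion in worst-case time $O(\log n)$. The hypothesis is the point of a heaviest group, or $\emptyset$ if that group has negative weight. We also maintain $P_S$.

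An update climbs from the given item to the root of its group and changes the total. If the group is in the queue, it is deleted and reinserted. An ordered merge unites the two adjoining groups if their points are equal, melds the queues, and inserts at most two groups.[^1]

2. Put $\ell=2\lfloor\log n\rfloor$. Consider the points $(1,x_1),\ldots,(n,x_n)$, each of weight $1$, where $(x_i)$ is a permutation of $1,\ldots,n$. This sample is sorted. Every hypothesis contains at most $\ell$ of its points, so the reported error is at least $n-\ell$.

The comparisons made in building the structure and reporting the error generate a partial order on the indices. Suppose that $\ell+1$ indices are pairwise incomparable. Identifying them creates no cycle, so some input in which these $x_i$ coincide produces the same run. On that input a concept has error at most $n-\ell-1$, a contradiction.

By Dilworth's theorem [10], a finite partial order without $\ell+1$ pairwise incomparable elements can be partitioned into at most $\ell$ chains. It then has at most $\ell^n$ linear extensions. Hence there are at least $n!/\ell^n$ different runs, and one of them makes at least $\log_2(n!/\ell^n)=\Omega(n\log n)$ comparisons. $\square$

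[^1]: These merges consume their arguments, but that is not the cause of the failure. Theorem 2 tolerates such merges: record the $O(1)$ writes of each merge, undo the merges along the relevant path before an update or an evaluation, and merge again afterwards.
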